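# Second-Order Optimality of the Block Erasure Channel among Hard-Decision Interfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layered communication systems discard every block that the physical layer fails to decode. We ask how much throughput a different interface between the layers could recover. The transmitter uses an arbitrary signal set of length $n$ and an arbitrary outer code, and the physical layer reports any function of the received block that takes at most $e^{nB}$ values. Consider the additive white Gaussian noise (AWGN) channel with a per-block power constraint, capacity $C$ and dispersion $V$. For $0\le B-C=o(1/\sqrt{\ln n})$, we prove that the maximal throughput is $nC-\sqrt{nV\ln n}+o(\sqrt n)$ nats per block. A bounded-distance decoder with erasures attains it, with negligible confusion and false alarm probabilities. For every fixed $B>C$ the loss remains of order $\sqrt{n\ln n}$, although its constant is left open. For $B\downarrow C$, we obtain the same second-order term for finite constellations and for every discrete memoryless channel with positive dispersion. For discrete channels with positive, linearly independent transition vectors, we also find the value of $B$ at which the loss disappears.

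## I. Introduction

Higher-layer protocols see the physical (PHY) layer as a block erasure channel: a packet arrives intact or not at all. Han et al. [1] recently examined this abstraction in the finite blocklength (FBL) regime. For bounded-distance decoders with disjoint decision spheres, they bounded the probabilities of block confusions and false alarms and found both far below the block error rate. Their analysis supports the view that the abstraction is *safe*.

It does not tell whether the abstraction is *efficient*. A block that narrowly fails to decode still contains almost all of the transmitted information. The PHY could pass on a tentative decision, reliability values, or a quantized version of the block. The code could be designed to fail gracefully, and idle blocks could carry timing information. An outer code might exploit any of these.

The possible gain is easy to identify. At block error rate $\varepsilon$, an erasure link delivers about $(1-\varepsilon)(nC-\sqrt{nV}Q^{-1}(\varepsilon))$ nats per block [2]. The best $\varepsilon$ is near $n^{-1/2}$ and leaves a loss of $\sqrt{nV\ln n}$. If the outer code could average the fluctuations of the channel across blocks, this loss would be avoidable. The usual FBL converses do not exclude that possibility, because they constrain only codes whose individual blocks are decoded correctly.

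This work gives a converse that assumes nothing about the error probability of individual blocks. Let $T(n,B)$ be the largest throughput when the PHY reports at most $nB$ nats per block. For the AWGN channel with a per-block power constraint and signal-to-noise ratio (SNR) $\gamma$, we prove

$$
T(n,B)=nC-\sqrt{nV\ln n}+o(\sqrt n)\qquad\text{if }0\le B-C=o(1/\sqrt{\ln n}),
$$

$$
T(n,B)\le nC-\frac{\gamma}{e^{2B}-1}\sqrt{nV\ln n}+O(\sqrt n)\qquad\text{for every }B\ge C .
$$

The first regime contains every hard decision on a code of rate at most $C$, accompanied by $o(n/\sqrt{\ln n})$ nats of side information. No such scheme beats discarding the failed blocks by more than $o(\sqrt n)$ nats. The second bound shows that no bounded amount of soft information per symbol changes the order of the loss.

Sec. II reviews earlier work and Sec. III defines the model. Sec. IV treats hard decisions and Sec. V treats wider interfaces. Sec. VI covers finite input alphabets, and Sec. VII concludes.

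## II. Related Work

The channel formed by an inner encoder, a memoryless channel and an inner decoder is Forney's superchannel [3]. The closest earlier work is that of Chung, Guha and Zheng [4]. For a discrete memoryless channel (DMC), they defined the largest superchannel capacity over hard-decision inner codes of length $n$ and rate at most $C$. They bounded it from below and approximated their bound through the dispersion. We know of no earlier matching converse. Corollary 1 supplies one.

The division of redundancy between the PHY and an outer erasure code or retransmission protocol is studied in [2], [5], [6], where the erasure interface is taken as given. The trade-off between erasures and confusions goes back to [7] and is treated at finite blocklength in [1], [8], [9]. Richer interfaces appear in partial packet recovery [10] and in hybrid ARQ with limited buffers [11]. Rate-limited relays, with and without knowledge of the codebook, are analyzed at infinite blocklength in [12].

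Our proofs use several known ideas. Testing a code on a worse channel is the classical route to sphere-packing bounds [13]. Kochman, Ordentlich and Polyanskiy [14] compared channels at distance $n^{-1/2}$ to show that channel fluctuations need not average out in joint source–channel coding. We integrate the I-MMSE relation [15] and its counterpart for general channels, the GEXIT formula [16]. The link between the rate of a code and its estimation error on a worse channel is studied at first order in [17]. The step specific to our problem is Lemma 2: a narrow and nearly lossless interface forces the estimation error to be small.

## III. Layered Transmission over a Finite Interface

A block $\mathbf x\in\mathbb R^n$ with $\|\mathbf x\|^2\le n\gamma$ is received as $\mathbf Y=\mathbf x+\mathbf Z$, where $\mathbf Z\sim\mathcal N(\mathbf 0,\mathbf I_n)$ and $\gamma>0$ is fixed. The idle block $\mathbf x=\mathbf 0$ is admissible. We write

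$$
C=\tfrac12\ln(1+\gamma),\qquad V=\frac{\gamma(\gamma+2)}{2(1+\gamma)^2},\qquad \alpha=\frac{\gamma}{1+\gamma},
$$

and denote the standard normal distribution function by $\Phi=1-Q$.

An *interface of width $B$* is a transition kernel $K(j|\mathbf y)$ into a set of at most $e^{nB}$ elements. Its output $J$ is all that the upper layer learns about the block. Define

$$
T(n,B)\triangleq\sup I(\mathbf X;J), \tag{1}
$$

where the supremum is over these interfaces and all finitely supported distributions on admissible blocks. The size of the signal set is unrestricted, and $K$ need not be a decoder.

**Proposition 1.** *Suppose that a message is sent over $L$ blocks and decoded from $J_1,\dots,J_L$. The transmitted block and the interface may both depend on earlier interface outputs. As $L\to\infty$, the supremum of reliably achievable throughputs is $T(n,B)$ nats per block.*

*Proof.* For the message $U$, we have $I(U;J_\ell|J^{\ell-1})\le I(\mathbf X_\ell;J_\ell|J^{\ell-1})\le T(n,B)$. Fano's inequality gives the converse. Achievability is the coding theorem for the DMC from $\mathbf X$ to $J$. ∎

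Upper bounds on $T$ therefore also apply to hybrid ARQ schemes that retain at most $nB$ nats from each transmission.

## IV. Throughput Bounds for Hard Decisions

### A. Lower Bound on the Throughput

We use a bounded-distance decoder on the scaled observation $\alpha\mathbf y$, with

$$
R^2=n\alpha\left(1+2\sqrt{V\ln n/n}\right).
$$

It outputs a codeword if that codeword is the only one within distance $R$ of $\alpha\mathbf y$ and if $\|\mathbf y\|^2\ge n(1+\gamma/2)$. Otherwise it erases. Unlike in [1], the spheres may overlap. Let $\varepsilon$, $P_{\rm con}$ and $P_{\rm fa}$ denote the probabilities of block error, confusion and false alarm, with equiprobable codewords.

**Theorem 1.** *There are spherical codebooks of size $M=\lfloor\exp(nC-\sqrt{nV\ln n}-n^{1/3})\rfloor$ for which this decoder has*

$$
\varepsilon=O\big(1/\sqrt{n\ln n}\big),\qquad P_{\rm con}=O\big(e^{-n^{1/3}}\big),\qquad P_{\rm fa}=e^{-\Omega(n)} .
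$$

*Consequently, $T(n,C)\ge(1-\varepsilon)\ln M-\ln2=nC-\sqrt{nV\ln n}-o(\sqrt n)$.*

*Proof.* See Appendix A. ∎

This is a standard random coding result. The resulting link is a block z-channel in the sense of [1].

### B. Properties of Nearly Lossless Interfaces

The next two lemmas hold for general channels. Call a block channel $W$ *regular* if there is an output distribution $G$ such that, for every input $\mathbf x$ in use, $\ln[W(\mathbf Y|\mathbf x)/G(\mathbf Y)]$ has mean at most $nC$ and variance $O(n)$. A regular channel satisfies $I(\mathbf X;\mathbf Y)\le nC$. The AWGN channel is regular with $G=\mathcal N(\mathbf 0,(1+\gamma)\mathbf I_n)$, since then

$$
\ln\frac{W(\mathbf Y|\mathbf x)}{G(\mathbf Y)}=nC+\frac{\|\mathbf x\|^2+2\langle\mathbf x,\mathbf Z\rangle-\gamma\|\mathbf Z\|^2}{2(1+\gamma)} .
$$

The same calculation shows that every AWGN channel of lower SNR is regular. From now on, $n$ is large and

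$$
\delta\triangleq(\ln n)^{-2},\qquad p_n\triangleq(\ln n)^3/\sqrt n .
$$

The first lemma attaches to each interface output a list of inputs that has small prior probability and rarely misses the transmitted block.

**Lemma 1.** *Let the channel be regular and $I(\mathbf X;J)\ge nC-O(\sqrt{n\ln n})$. Then there are sets $\mathcal L_j$ such that*

$$
P_{\mathbf X}(\mathcal L_j)\le e^{-n(C-2\delta)}\ \text{ for all }j,\qquad P(\mathbf X\notin\mathcal L_J)\le p_n . \tag{2}
$$

*Proof.* See Appendix B. ∎

Now keep $P_{\mathbf X}$, $K$ and the lists fixed, and replace the channel by a *test channel* $\widetilde W$. Given its output $\mathbf Y$, draw *replicas* $\mathbf X_1,\mathbf X_2,\dots$ from the posterior of $\mathbf X$, independently of each other and of $J$. Each triple $(\mathbf X_i,\mathbf Y,J)$ is distributed as $(\mathbf X,\mathbf Y,J)$. Denote the Bhattacharyya distance by

$$
\beta(\mathbf x,\mathbf x')\triangleq-\ln\int\sqrt{\widetilde W(\mathbf y|\mathbf x)\widetilde W(\mathbf y|\mathbf x')}\,d\mathbf y .
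$$

**Lemma 2.** *Let $B\ge C$, evaluate all quantities under $\widetilde W$, and put $p=P(\mathbf X\notin\mathcal L_J)$.*

1. *Let $\widetilde W$ be regular. Let $\mathcal E_i$ be the event that $\mathbf X_i\in\mathcal L_J$ and $\widetilde W(\mathbf Y|\mathbf X_i)\le e^{n(C+\delta)}P_{\mathbf Y}(\mathbf Y)$. Then $P(\mathcal E_i^c)\le p+\delta$ and*
$$
\mathbb E\big[\mathbf 1_{\mathcal E_1\cap\mathcal E_2}\,\beta(\mathbf X_1,\mathbf X_2)\big]\le n(B-C+5\delta)+1 . \tag{3}
$$

2. *Let $I(\mathbf X;\mathbf Y)\le nC$ and put $\lambda=Cp+3\delta$. Then, for every $r\ge1$,*
$$
I(\mathbf X;\mathbf Y)\ge n(C-\lambda),\qquad I(\mathbf X_1,\dots,\mathbf X_r;\mathbf Y)\le n(B+r\lambda). \tag{4}
$$

*Proof.* See Appendix B. ∎

When $B$ is close to $C$ and $p$ is small, Eq. (3) says that two posterior samples nearly coincide. The signal set must then be decodable up to a small distortion, although the model never required this.

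### C. Upper Bound on the Throughput

For $0\le a\le2\sqrt{\ln n}$, consider the test channel

$$
W_a:\quad\mathbf Y=(1-t)\mathbf X+\sqrt{1+\gamma t}\,\mathbf Z,\qquad t=a\sqrt{\frac{2}{n\gamma(\gamma+2)}} . \tag{5}
$$

Its block capacity lies about $a\sqrt{nV}$ below $nC$. Under $W_a$, define

$$
p(a)\triangleq P(\mathbf X\notin\mathcal L_J),\qquad \mu(a)\triangleq\tfrac1n\,\mathbb E\big\|\mathbf X-\mathbb E[\mathbf X|\mathbf Y]\big\|^2 .
$$

Also put $a_n\triangleq\sqrt{2\ln(1/p_n)}=\sqrt{\ln n}-o(1)$.

**Lemma 3.** *Suppose that (2) holds on the AWGN channel $W_0$.*

1. *For $0\le a\le a_n$, we have $p(a)\le2e^{-(a_n-a)^2/8}$.*
2. *For each fixed $h$, we have $p(a)\le\Phi(a-a_n)+o(1)$ uniformly in $|a-a_n|\le h$.*
3. *For $0\le b\le2\sqrt{\ln n}$, the mutual information on $W_0$ satisfies*
$$
nC-I(\mathbf X;\mathbf Y)\ge\sqrt{nV}\int_0^b\Big(1-\frac{\mu(a)}{\alpha}\Big)da-O(\ln n). \tag{6}
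$$

*Proof.* See Appendix C. ∎

The lists thus remain valid until $a$ reaches about $\sqrt{\ln n}$. By Lemma 2, $\mu(a)$ is small up to that point, and (6) turns this into a loss of throughput.

**Theorem 2.** *If $B_n\ge C$ and $(B_n-C)\sqrt{\ln n}\to0$, then*

$$
T(n,B_n)=nC-\sqrt{nV\ln n}+o(\sqrt n). \tag{7}
$$

*In particular, the block z-channel of Theorem 1 is optimal up to $o(\sqrt n)$ nats per block.*

*Proof.* See Appendix D. ∎

**Remark 1.** Eq. (6) bounds the information in the *unquantized* output. A signal set that performs well behind a hard-decision interface has therefore already given up $\sqrt{nV\ln n}$ nats before the receiver acts. Handing the complete received blocks to the upper layer would gain only $o(\sqrt n)$ nats for any signal set that attains (7).

## V. Sensitivity of the Throughput to the Interface Width

When $B$ exceeds $C$ by a constant, the PHY can report quantized samples or several candidate codewords, and posterior samples need not be close. We use (4) instead. If $\mu$ were near the value $\alpha$ of a Gaussian input, the average of many replicas would determine $\mathbf Y$ more accurately than $nB$ nats allow.

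**Theorem 3.** *There is a constant $c$, depending only on $\gamma$, such that for all large $n$ and all $B\ge C$,*

$$
T(n,B)\le nC-\frac{\gamma}{e^{2B}-1}\sqrt{nV\ln n}+c\sqrt n . \tag{8}
$$

*Hence $nC-T(n,B)=\Theta(\sqrt{n\ln n})$ for every fixed $B\ge C$.*

*Proof.* See Appendix E. ∎

The coefficient in (8) equals one at $B=C$. Thus any $o(n)$ nats of side information leave the second-order term of (7) unchanged. For fixed $B>C$, the coefficients in Theorems 1 and 3 differ.

## VI. Finite Constellations and Discrete Channels

Now let $W$ be a memoryless channel with a finite input alphabet $\mathcal A$, distinct output laws $W_x$, and capacity $C$. Define $T(n,B)$ by (1), with all blocks in $\mathcal A^n$ admissible.

Let $G$ be the capacity-achieving output distribution. It satisfies $D(W_x\|G)\le C$, with equality on the support of every capacity-achieving input distribution. Put

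$$
\imath_x\triangleq\ln\frac{dW_x}{dG},\qquad V(P)\triangleq\sum_xP(x)\operatorname{Var}_{W_x}(\imath_x),
$$

and let $V$ be the minimum of $V(P)$ over capacity-achieving $P$. We assume that

$$
V>0,\qquad \mathbb E_{W_x}e^{\theta_0|\imath_x|}<\infty\ \text{ for some }\theta_0>0\text{ and all }x. \tag{9}
$$

This covers every DMC with $V>0$. It also covers every finite constellation with at least two points on the AWGN channel, such as PSK and QAM.

**Theorem 4.** *Under (9), if $B_n\ge C$ and $B_n\to C$, then*

$$
T(n,B_n)=nC-(1+o(1))\sqrt{nV\ln n},
$$

*and a decoder with erasures and $P_{\rm con}=O(e^{-n^{1/3}})$ attains this throughput.*

*Proof.* See Appendix F. ∎

**Corollary 1.** *For a DMC with $V>0$, let $C_n^{(c)}$ be the largest superchannel capacity over inner codes with at most $e^{nC}$ messages and hard-decision decoders, as in [4, Eq. (3)]. Then $C_n^{(c)}=nC-(1+o(1))\sqrt{nV\ln n}$.*

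*Proof.* We have $C_n^{(c)}\le T(n,C)$. For the lower bound, take the code of Theorem 4, map erasures to a fixed message, and apply Fano's inequality. ∎

On a DMC, a sufficiently wide interface can forward the whole block. To locate the transition, assume in addition that

$$
\text{the }W_x\text{ are linearly independent},\qquad \chi\triangleq\max_x\chi^2(G\|W_x)<\infty . \tag{10}
$$

The capacity-achieving input $P^*$ is then unique. Let $\Pi(Y)$ be the single-letter posterior distribution of the input under $P^*$. Define $B^*\triangleq H(\Pi(Y))$, with $B^*=\infty$ if $\Pi(Y)$ is not discrete.

**Theorem 5.** *Under (9) and (10), $nC-T(n,B)=\Theta(\sqrt{n\ln n})$ for every fixed $B\in[C,B^*)$. If the channel is a DMC and $B>B^*$, then $nC-T(n,B)\to0$.*

*Proof.* See Appendix G. ∎

A binary symmetric channel with crossover probability in $(0,1/2)$ has $B^*=\ln2$. Finite constellations on the AWGN channel satisfy (10) and have $B^*=\infty$, because $\Pi$ is a non-constant analytic function. Tab. I collects the results.

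**Table I.** Loss $nC-T(n,B)$ and scope of the results.

| Channel | Width $B\ge C$ | Loss |
|---|---|---|
| AWGN, per-block power | $C+o(1/\sqrt{\ln n})$ | $\sqrt{nV\ln n}+o(\sqrt n)$ |
| AWGN, per-block power | fixed | $\Theta(\sqrt{n\ln n})$ |
| Finite input, (9) | $C+o(1)$ | $(1+o(1))\sqrt{nV\ln n}$ |
| Finite input, (9) and (10) | fixed, below $B^*$ | $\Theta(\sqrt{n\ln n})$ |
| DMC, (9) and (10) | fixed, above $B^*$ | $o(1)$ |

## VII. Conclusion and Outlook

For the channels in Tab. I, discarding failed blocks is second-order optimal among hard-decision interfaces, whatever the signal set and outer code. On the AWGN channel with a per-block power constraint, it is optimal up to $o(\sqrt n)$ nats, and soft information of bounded width can reduce the loss by at most a constant factor.

We have not determined that factor. We conjecture that on the AWGN channel the loss is $(1+o(1))\sqrt{nV\ln n}$ for every fixed $B\ge C$. Other open directions are numerically tight versions of these asymptotic bounds, variable-length interfaces, and fading.

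## Appendix A: Proof of Theorem 1

Draw the codewords independently and uniformly from the sphere of radius $\sqrt{n\gamma}$. By rotational symmetry, $\|\alpha\mathbf Y-\mathbf x\|^2$ is distributed as a sum of $n$ independent copies of $(\alpha Z-(1-\alpha)\sqrt\gamma)^2$. Each copy has mean $\alpha$, variance $4\alpha^2V$ and a finite exponential moment. The threshold $R^2$ lies $\sqrt{\ln n}$ standard deviations above the mean of the sum. Cramér's moderate deviation theorem therefore gives

$$
P(\|\alpha\mathbf Y-\mathbf x\|>R)=(1+o(1))Q(\sqrt{\ln n})=O\big(1/\sqrt{n\ln n}\big).
$$

A ball of radius $R<\sqrt{n\gamma}$ meets the sphere in a cap of half-angle $\vartheta<\pi/2$ with $\sin\vartheta\le R/\sqrt{n\gamma}$. The normalized area of such a cap is at most $\sin^{n-1}\vartheta$. Hence some wrong codeword lies within distance $R$ of $\alpha\mathbf Y$ with probability at most

$$
M\big(R^2/(n\gamma)\big)^{(n-1)/2}\le e^{C-n^{1/3}} .
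$$

The energy test rejects an active block, or accepts an idle one, with probability $e^{-\Omega(n)}$. By Markov's inequality, some codebook has both $\varepsilon$ and $P_{\rm con}$ at most three times their ensemble means. Its decoder has $M+1\le e^{nC}$ outputs, and Fano's inequality completes the proof. ∎

## Appendix B: Proofs of Lemmas 1 and 2

*Lemma 1.* Let $\mathcal L_j=\{\mathbf x:P(\mathbf x|j)\ge e^{n(C-2\delta)}P(\mathbf x)\}$, with $\mathcal L_j$ empty if $P(J=j)=0$. Summing over $\mathbf x\in\mathcal L_j$ gives the first claim. Define

$$
\imath=\ln\frac{W(\mathbf Y|\mathbf X)}{G(\mathbf Y)},\quad \jmath=\ln\frac{P(\mathbf X|J)}{P(\mathbf X)},\quad \xi=\imath-\mathbb E[\imath|\mathbf X],\quad \Lambda=nC+\xi-\jmath .
$$

Then $\mathbb E\Lambda=nC-I(\mathbf X;J)$. Regularity gives $\Lambda\ge\imath-\jmath$, so

$$
\mathbb Ee^{-\Lambda}\le\sum_{\mathbf x,j}\int G(d\mathbf y)K(j|\mathbf y)P(\mathbf x|j)\le1 .
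$$

Since $\max\{\Lambda,0\}\le\Lambda+e^{-\Lambda}$, the positive part of $\Lambda$ has mean $O(\sqrt{n\ln n})$. If $\mathbf X\notin\mathcal L_J$, then $\Lambda>n\delta$ or $\xi<-n\delta$. By the inequalities of Markov and Chebyshev, this has probability

$$
O\big(\sqrt{n\ln n}/(n\delta)\big)+O\big(1/(n\delta^2)\big)\le p_n .\qquad∎
$$

*Lemma 2, part 1.* Let $G$ be the distribution in the definition of regularity for $\widetilde W$. By Chebyshev's inequality, $\widetilde W/G>e^{n(C+\delta/2)}$ has probability $O(1/(n\delta^2))$. By Markov's inequality, $G/P_{\mathbf Y}>e^{n\delta/2}$ has probability at most $e^{-n\delta/2}$. Thus $P(\mathcal E_i^c)\le p+\delta$.

On $\mathcal E_1\cap\mathcal E_2$, the joint density of $(\mathbf X_1,\mathbf X_2,\mathbf Y,J)$ satisfies

$$
P(\mathbf x)P(\mathbf x')\frac{\widetilde W(\mathbf y|\mathbf x)\widetilde W(\mathbf y|\mathbf x')}{P_{\mathbf Y}(\mathbf y)}K(j|\mathbf y)\le e^{n(C+\delta)}P(\mathbf x)P(\mathbf x')\sqrt{\widetilde W(\mathbf y|\mathbf x)\widetilde W(\mathbf y|\mathbf x')} .
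$$

Pairs with $\beta=\infty$ have probability zero. For the other pairs, multiply by $e^{\beta(\mathbf x,\mathbf x')}$, integrate over $\mathbf y$, and sum over $j$ and $\mathbf x,\mathbf x'\in\mathcal L_j$. This gives

$$
\mathbb E\big[\mathbf 1_{\mathcal E_1\cap\mathcal E_2}e^{\beta}\big]\le e^{n(C+\delta)}\sum_jP_{\mathbf X}(\mathcal L_j)^2\le e^{n(B-C+5\delta)} .
$$

By Jensen's inequality, the left side of (3) is at most $\ln(1+e^{n(B-C+5\delta)})$, which proves (3).

*Lemma 2, part 2.* The event $\{\mathbf X\in\mathcal L_J\}$ has probability $1-p$ under the joint law. Under the product of the marginals it has probability at most $e^{-n(C-2\delta)}$. Data processing for relative entropy gives

$$
I(\mathbf X;J)\ge(1-p)n(C-2\delta)-\ln2\ge n(C-\lambda).
$$

This proves the first bound in (4) and shows that $I(\mathbf X;\mathbf Y|J)\le n\lambda$. The replicas are independent given $(\mathbf Y,J)$, so

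$$
I(\mathbf X_1,\dots,\mathbf X_r;\mathbf Y)\le H(J)+\sum_{i=1}^r\big[H(\mathbf X_i|J)-H(\mathbf X_i|\mathbf Y,J)\big]\le n(B+r\lambda).\qquad∎
$$

## Appendix C: Proof of Lemma 3

Given $\mathbf X=\mathbf x$, the log-likelihood ratio of $W_a$ to $W_0$, evaluated under $W_a$, is

$$
L=-\tfrac n2\ln(1+\gamma t)+\tfrac{\gamma t}2\|\mathbf Z\|^2-t\sqrt{1+\gamma t}\,\langle\mathbf x,\mathbf Z\rangle+\tfrac{t^2}2\|\mathbf x\|^2 .
$$

Put $a_{\mathbf x}^2=t^2(n\gamma^2/2+\|\mathbf x\|^2)$. Then $a^2\gamma/(\gamma+2)\le a_{\mathbf x}^2\le a^2$. Note also that $nt^3\to0$.

*Part 1.* For $0\le\rho\le1$, Gaussian integration gives

$$
\ln\mathbb Ee^{\rho L}=-\frac{n\rho}2\ln(1+\gamma t)-\frac n2\ln(1-\rho\gamma t)+\frac{t^2\|\mathbf x\|^2}{2}\Big(\rho+\frac{\rho^2(1+\gamma t)}{1-\rho\gamma t}\Big).
$$

This equals $\rho(1+\rho)a_{\mathbf x}^2/2+O(nt^3)$. Hölder's inequality and (2) yield

$$
p(a)\le p_n^{\rho/(1+\rho)}e^{\rho a^2/2+o(1)} .
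$$

For $a\ge a_n/2$, the choice $\rho=a_n/a-1$ gives the exponent $-(a_n-a)^2/2+o(1)$. For $a<a_n/2$, the choice $\rho=1$ gives an exponent of at most $-a_n^2/8+o(1)$.

*Part 2.* Let $\ell=a_n^2/2-\sqrt{a_n}$. Then $p(a)\le e^\ell p_n+P(L>\ell)$, and $e^\ell p_n\to0$. Given $\mathbf x$, the variable $L$ has mean $a_{\mathbf x}^2/2+o(1)$ and variance $a_{\mathbf x}^2(1+O(t))$. After a rotation, it is a sum of $n$ i.i.d. terms with uniformly bounded standardized third absolute moment. The Berry–Esseen theorem gives

$$
P(L>\ell\,|\,\mathbf x)=\Phi\Big(\frac{a_{\mathbf x}}2-\frac\ell{a_{\mathbf x}}\Big)+o(1)\le\Phi\Big(\frac a2-\frac\ell a\Big)+o(1)=\Phi(a-a_n)+o(1).
$$

*Part 3.* After scaling, $W_a$ is the channel $\sqrt\tau\,\mathbf X+\mathbf Z$, where

$$
\tau=\frac{(1-t)^2}{1+\gamma t},\qquad\frac{d\tau}{da}=-\frac2\alpha\sqrt{\frac Vn}\,(1+O(t)). \tag{11}
$$

For this channel and a bounded input, the following identities hold [15], [18]:

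$$
\frac{d}{d\tau}I(\mathbf X;\mathbf Y)=\frac{n\mu}2,\qquad\frac{d(n\mu)}{d\tau}=-\mathbb E\operatorname{tr}\mathbf\Sigma^2,\qquad\mathbf\Sigma\triangleq\operatorname{Cov}(\mathbf X|\mathbf Y). \tag{12}
$$

At $a=b$, the mutual information is at most $\frac n2\ln(1+\tau\gamma)=nC-b\sqrt{nV}+O(\ln n)$. By (11), (12) and $\mu\le\gamma$, its value at $a=0$ exceeds its value at $a=b$ by $\sqrt{nV}\int_0^b(\mu/\alpha)\,da+O(\ln n)$. This proves (6). ∎

## Appendix D: Proof of Theorem 2

Theorem 1 gives the lower bound. For the upper bound, take $(P_{\mathbf X},K)$ within one nat of the supremum in (1). By Theorem 1, Lemma 1 applies. Fix $h>0$ and put $\eta=B_n-C+\delta$, so that $\eta\sqrt{\ln n}\to0$. On $W_a$ we have $\beta(\mathbf x,\mathbf x')=\tau\|\mathbf x-\mathbf x'\|^2/8$, and (3) gives

$$
\mathbb E\big[\mathbf 1_{\mathcal E_1\cap\mathcal E_2}\|\mathbf X_1-\mathbf X_2\|^2\big]=O(n\eta). \tag{13}
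$$

*The range $a\le a_n-h$.* We have $2n\mu=\mathbb E\|\mathbf X_1-\mathbf X_2\|^2$ and $\|\mathbf X_1-\mathbf X_2\|^2\le4n\gamma$. Hence $\mu(a)=O(\eta+p(a))$. By part 1 of Lemma 3,

$$
\int_0^{a_n-h}\frac{\mu(a)}\alpha\,da\le c\int_h^\infty e^{-z^2/8}dz+o(1), \tag{14}
$$

where $c$ depends only on $\gamma$.

*The range $|a-a_n|\le h$.* Let $\mathbf m=\mathbb E[\mathbf X|\mathbf Y]$ and

$$
\omega(a)\triangleq\tfrac1n\,\mathbb E\big[\mathbf 1_{\mathcal E_1}\|\mathbf X_1-\mathbf m\|^2\big].
$$

We first show that the integral of $\omega$ over this range tends to zero. Given $(\mathbf Y,J)$, let $q$ be the probability of $\mathcal E_1$. Let $\mathbf m'$ and $v\le n\gamma$ be the mean and total variance of $\mathbf X_1$ given $(\mathbf Y,J)$ and $\mathcal E_1$, both set to zero if $q=0$. Then

$$
n\omega=\mathbb E[qv]+\mathbb E\big[q\|\mathbf m'-\mathbf m\|^2\big].
$$

The left side of (13) equals $2\mathbb E[q^2v]$. By the Cauchy–Schwarz inequality, $\mathbb E[qv]=O(n\sqrt\eta)=o(n)$.

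The posterior variance in the direction of $\mathbf m'-\mathbf m$ is at least $q\|\mathbf m'-\mathbf m\|^2$. Hence $q\|\mathbf m'-\mathbf m\|^2\le(\operatorname{tr}\mathbf\Sigma^2)^{1/2}$. Since $0\le n\mu\le n\gamma$, Eqs. (11) and (12) give $\int\mathbb E\operatorname{tr}\mathbf\Sigma^2\,da=O(n^{3/2})$. The range has length $2h$, so the second term of $n\omega$ has integral $O(n^{3/4})$. Therefore $\int\omega\,da\to0$.

Next, the orthogonality principle and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
n\mu&=\mathbb E\|\mathbf X_1-\alpha\mathbf Y\|^2-\mathbb E\|\mathbf m-\alpha\mathbf Y\|^2\\
&\le\mathbb E\big[\mathbf 1_{\mathcal E_1^c}\|\mathbf X_1-\alpha\mathbf Y\|^2\big]+2\,\mathbb E\big[\mathbf 1_{\mathcal E_1}\|\mathbf X_1-\mathbf m\|\,\|\mathbf X_1-\alpha\mathbf Y\|\big]\\
&\le n\alpha P(\mathcal E_1^c)+O(n\sqrt\omega)+o(n).
\end{aligned}
$$

The last step uses that, given $\mathbf X_1$, the variable $\|\mathbf X_1-\alpha\mathbf Y\|^2$ has mean at most $n\alpha(1+O(t))$ and variance $O(n)$. Part 2 of Lemma 3 now yields

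$$
\int_{a_n-h}^{a_n+h}\frac{\mu(a)}\alpha\,da\le\int_{-h}^h\Phi(z)\,dz+o(1)=h+o(1). \tag{15}
$$

Insert (14) and (15) into (6) with $b=a_n+h$. Since $I(\mathbf X;J)\le I(\mathbf X;\mathbf Y)$,

$$
\frac{nC-T(n,B_n)}{\sqrt{nV}}\ge\sqrt{\ln n}-c\int_h^\infty e^{-z^2/8}dz-o(1).
$$

As $h$ is arbitrary, (7) follows. ∎

## Appendix E: Proof of Theorem 3

Take $(P_{\mathbf X},K)$ within one nat of the supremum. By Theorem 1, Lemma 1 applies uniformly in $B\ge C$. Fix $a\le a_n$ and scale the output of $W_a$ to $\mathbf Y=\sqrt\tau\,\mathbf X+\mathbf Z$. For $r$ replicas, define

$$
\bar{\mathbf X}=\frac{\sqrt\tau}r\sum_{i=1}^r\mathbf X_i,\qquad s=\frac\tau n\mathbb E\|\mathbf X\|^2\le\gamma,\qquad\mu'=\tau\mu\Big(1-\frac1r\Big).
$$

Then $\mathbb E\|\mathbf Y\|^2=n(1+s)$, $\mathbb E\langle\mathbf Y,\bar{\mathbf X}\rangle=ns$ and $\mathbb E\|\bar{\mathbf X}\|^2=n(s-\mu')$. The best scalar multiple of $\bar{\mathbf X}$ therefore estimates $\mathbf Y$ with mean squared error $nv$, where

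$$
v=1-\frac{s\mu'}{s-\mu'} .
$$

The Gaussian maximum entropy bound and (4) give

$$
-\frac n2\ln v\le I(\mathbf X_1,\dots,\mathbf X_r;\mathbf Y)-I(\mathbf X;\mathbf Y)\le n\big(B-C+(r+1)\lambda\big).
$$

Thus $v\ge w\triangleq w_0e^{-2(r+1)\lambda}$, where $w_0=e^{-2(B-C)}\le1$. Solving for $\mu'$ yields

$$
\mu'\le\frac{s(1-w)}{s+1-w}\le f(w)\triangleq\frac{\gamma(1-w)}{\gamma+1-w} .
$$

The function $f$ is $1$-Lipschitz on $[0,1]$. With $r=\lceil\lambda^{-1/2}\rceil$, we obtain

$$
\mu(a)\le f(w_0)+O\big(\sqrt{p(a)+\delta}\big),
$$

where the implied constant depends only on $\gamma$. By part 1 of Lemma 3, the error term has integral $O(1)$ over $[0,a_n]$. Finally,

$$
1-\frac{f(w_0)}\alpha=\frac{\gamma w_0}{\gamma+1-w_0}=\frac\gamma{e^{2B}-1} .
$$

Eq. (6) with $b=a_n$ proves (8), and Theorem 1 gives the matching order. ∎

## Appendix F: Proof of Theorem 4

*Lower bound.* Draw $M$ codewords, with $M$ as in Theorem 1, with i.i.d. letters from a capacity-achieving $P$ that has $V(P)=V$. Output the unique codeword with $\sum_i\imath_{x_i}(y_i)\ge nC-\sqrt{nV\ln n}$, and erase if there is no unique one. By the Berry–Esseen theorem, the transmitted codeword fails this test with probability $O(n^{-1/2})$. By Markov's inequality, some wrong codeword passes it with probability at most $e^{-n^{1/3}}$. Conclude as in Appendix A.

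*Upper bound.* Conditioning a nearly optimal input on its type costs at most $|\mathcal A|\ln(n+1)$ nats. We may therefore assume that all inputs have one type $P_n$ and that Lemma 1 applies. Since $I(\mathbf X;\mathbf Y)\le nI(P_n,W)$, every limit point of $P_n$ achieves capacity. Thus $v\triangleq V(P_n)\ge V-o(1)$.

Fix $\zeta\in(0,1)$ and use the memoryless test channels

$$
W_{x,\theta}\propto e^{-\theta\imath_x}W_x,\qquad0\le\theta\le\theta^*\triangleq(1-\zeta)\sqrt{\frac{\ln n}{nv}} .
$$

By (9), the cumulant generating function of each $\imath_x$ is analytic near zero. Its Taylor expansion gives

$$
\sum_xP_n(x)D(W_{x,\theta}\|G)\le C-\theta v+O(\theta^2). \tag{16}
$$

The test channels are therefore regular.

Put $q=1/(1-\zeta)$. By the same expansion, the $q$-th moment under $W$ of the block likelihood ratio is $\exp(q(q-1)n\theta^2v/2+o(1))$. Hölder's inequality then gives, on every test channel,

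$$
P(\mathbf X\notin\mathcal L_J)\le p_n^\zeta\,n^{\zeta(1-\zeta)/2}e^{o(1)}\to0 .
$$

The laws $W_x$ are distinct, so $\beta$ is at least a fixed positive multiple of the Hamming distance $d$. Part 1 of Lemma 2 shows that

$$
\mathbb E\,d(\mathbf X_1,\mathbf X_2)=o(n)\quad\text{uniformly in }\theta\le\theta^* . \tag{17}
$$

We now bound the derivative of the mutual information. Write $X_i$ for the $i$-th letter of $\mathbf X$, and let $\psi_i=\partial_\theta\ln W_{X_i,\theta}(Y_i)$. This score has bounded second moment and has mean zero given $(\mathbf X,\mathbf Y_{\sim i})$, where $\sim i$ omits position $i$. Differentiation under the integral, justified by (9), gives

$$
\frac d{d\theta}I(\mathbf X;\mathbf Y)=\sum_i\mathbb E\big[\psi_i\ln P(\mathbf X|\mathbf Y)\big]=\sum_i\mathbb E\big[\psi_i\ln P(X_i|\mathbf Y)\big].
$$

The second equality holds because $P(\mathbf X_{\sim i}|X_i,\mathbf Y)$ does not depend on $Y_i$.

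Let $e_i$ be the probability that two replicas differ in position $i$. The elementary bound $z\ln^2z=O(\sqrt{z(1-z)})$ on $[0,1]$ gives $\mathbb E\ln^2P(X_i|\mathbf Y)=O(\sqrt{e_i})$. By the Cauchy–Schwarz inequality, concavity and (17), the derivative is $O(\sum_ie_i^{1/4})=o(n)$.

Integrate from $0$ to $\theta^*$ and apply (16) at $\theta^*$. On the original channel, this yields

$$
I(\mathbf X;\mathbf Y)\le nC-n\theta^*(v-o(1))\le nC-(1-\zeta-o(1))\sqrt{nV\ln n} .
$$

Letting $\zeta\downarrow0$ completes the proof. ∎

## Appendix G: Proof of Theorem 5

Theorem 4 shows that the loss is $O(\sqrt{n\ln n})$. Suppose that, along a subsequence, systems of fixed width $B\ge C$ satisfy

$$
g\triangleq nC-I(\mathbf X;J)=o(\sqrt{n\ln n}).
$$

We show that $B\ge B^*$.

Use the test channels $W_{x,\theta}=(1-\theta)W_x+\theta G$ for $\theta\le\theta^*\triangleq\sqrt{\ln n/(4\chi n)}$. They are degraded versions of $W$, so $I(\mathbf X;\mathbf Y)\le nC$ on each of them. The block likelihood ratio has second moment at most $(1+\theta^2\chi)^n\le n^{1/4}$. By Lemma 1 and the Cauchy–Schwarz inequality, $P(\mathbf X\notin\mathcal L_J)\to0$ uniformly in $\theta$. For every fixed $r$, Eq. (4) then gives

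$$
I(\mathbf X_1,\dots,\mathbf X_r;\mathbf Y)\le nB+o(n). \tag{18}
$$

Let $\varphi(\theta)=D(P_{\mathbf Y}\|G^n)$. Data processing gives $0\le\varphi(\theta)\le\varphi(0)\le g$. Let $\nu_i$ be the law of the $i$-th input letter given $\mathbf Y_{\sim i}$, and put

$$
D_i=\mathbb E\,D\big((1-\theta)\nu_iW+\theta G\,\big\|\,G\big).
$$

If only the parameter of position $i$ is varied, the chain rule shows that $\varphi$ changes only through $D_i$. In that parameter, $D_i$ is convex and vanishes at $1$, so its derivative is at most $-D_i$. Summing over positions gives $-\varphi'(\theta)\ge\sum_iD_i$. By the mean value theorem, some $\theta\in[\theta^*/2,\theta^*]$ satisfies

$$
\sum_iD_i\le2g/\theta^*=o(n).
$$

Fix this $\theta$ and choose the position $i$ uniformly at random. Pinsker's inequality and the linear independence in (10) imply that $\nu_i\to P^*$ in probability.

The posterior of letter $i$ is proportional to $\nu_i(x)W_{x,\theta}(Y_i)$. By Scheffé's lemma, the joint law of $Y_i$ and the $i$-th letters of the $r$ replicas therefore converges in total variation to that of $(Y,A_1,\dots,A_r)$. Here $Y\sim G$, and the $A_l$ are i.i.d. with law $\Pi(Y)$ given $Y$. Moreover,

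$$
\begin{aligned}
I(\mathbf X_1,\dots,\mathbf X_r;\mathbf Y)&=\mathbb E\,D\big(P_{\mathbf Y|\mathbf X_1,\dots,\mathbf X_r}\big\|G^n\big)-\varphi(\theta)\\
&\ge\sum_i\mathbb E\,D\big(P_{Y_i|X_{1,i},\dots,X_{r,i}}\big\|G\big)-g\\
&\ge nI(A_1,\dots,A_r;Y)-o(n).
\end{aligned}
$$

The first inequality uses superadditivity of relative entropy with respect to a product measure, followed by convexity. The second uses convexity and lower semicontinuity.

Comparison with (18) gives $B\ge I(A_1,\dots,A_r;Y)$ for every $r$. The infinite sequence $(A_l)$ determines $\Pi(Y)$ almost surely, so these mutual informations increase to $H(\Pi(Y))=B^*$. Hence $B\ge B^*$, which proves the first claim.

For the second claim, use i.i.d. inputs with law $P^*$. The sequence $(\Pi(Y_1),\dots,\Pi(Y_n))$ is then a sufficient statistic. It is i.i.d. on a finite set, with entropy $B^*$ per letter. For $B>B^*$, an interface of width $B$ can report it exactly except on a flagged event of probability $e^{-\Omega(n)}$. The resulting loss is at most $e^{-\Omega(n)}\,n\ln|\mathcal A|$, which tends to zero. ∎
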